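\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[T1]{fontenc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\IVW}{\theta_{\mathrm{IVW}}}
\theoremstyle{plain}
\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}

\title{\bfseries How much of the population does two-sample Mendelian randomization speak for when the dose-response is nonlinear?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When a continuous exposure has a nonlinear effect, each variant in a Mendelian randomization study averages the slope of the dose-response curve with its own weight. Summary statistics do not reveal these weights, but we show that they limit them. Suppose the exposure is on the normal scale, and valid variants with nonnegative weights and no unmeasured common effect modifier explain a fraction $R^2$ of its variance. Then the inverse-variance weighted estimand is the average slope in a subpopulation of share $R$, which is a quarter of the population when $R^2=6.25\%$. No larger share can be guaranteed. We also determine, up to its boundary, the identified set for the average amounts by which the slope exceeds and falls short of any given value. This bounds the population average slope and turns Cochran's $Q$ into a sharp lower bound on nonlinearity. Heterogeneity between valid variants narrows the bounds. The results are exact for normal instruments. For allele counts the inequalities hold with an explicit constant, and the same identified set is reached in the polygenic limit. If common effect modifiers are allowed, the guarantee on the average slope falls from order $R$ to order $R^2$, up to a logarithm.
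\end{abstract}

\section{Introduction}

Two-sample Mendelian randomization divides published variant--outcome coefficients by published variant--exposure coefficients and pools the ratios~\cite{DaveySmith,Burgess}. The usual reason for pooling is that all the ratios estimate one number. They do so when the effect is linear within confounder strata and its size is uncorrelated with instrument strength~\cite{Hartwig}, and approximately so when each variant perturbs the exposure slightly and in the same way~\cite{Zhao}.

Tchetgen Tchetgen~\cite{TT} recently examined what happens otherwise. Extending the average causal response theorem~\cite{AngristImbens,AGI}, he showed that under a condition of no unmeasured common effect modifier (NUCEM) each ratio is a weighted average of the slope of the dose-response curve. The weight belongs to the variant, and his Proposition~1 shows that suitable weights and a suitable curve reproduce any summary statistics. He concludes that the pooled estimand has no fixed interpretation. Hartwig et al.~\cite{Hartwig} accordingly describe two-sample estimates as ill-defined without linearity.

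This leaves a quantitative question. Could a pooled estimate describe an arbitrarily small part of the population, and could an arbitrarily small departure from linearity account for the observed heterogeneity? For a binary exposure the first-stage coefficient is the proportion of compliers~\cite{ImbensAngrist}, so one knows how many people an estimate concerns without knowing who they are. We show that a continuous exposure has a counterpart: the square root of the variance explained. The argument uses information that the construction in~\cite{TT} leaves free, namely the distribution of the exposure. That distribution is known whenever the association study analyzes a rank-normalized trait.

The closest earlier work is by Poirier and S{\l}oczy\'nski~\cite{PS}. They show that the largest subpopulation represented by a weighted estimand has share equal to the reciprocal of the largest normalized weight, and they derive bounds on the average effect from it. Their weights are identified. Ours are not, and the task is to bound them from regression coefficients and to show that the bounds can be reached. The inequality we start from is classical: it is the Hoeffding--Fr\'echet covariance bound, whose Gaussian form is the level-one inequality in the analysis of Boolean functions~\cite{ODonnell}. Our bounds are in the tradition of Manski~\cite{Manski90,Manski97}, and the passage from bounded weights to tail means is familiar from sensitivity analysis~\cite{DornGuo}. All proofs are given in the Appendix.

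\section{Summary statistics on the normal scale}

Let $A$ be the exposure and $Y$ the outcome. Let $Z=(Z_1,\dots,Z_L)$ be independent instruments, each standardized to mean zero and variance one. We consider \emph{allele counts} in Hardy--Weinberg proportions, and \emph{normal instruments}, the usual idealization of polygenic scores built from disjoint parts of the genome. Both samples come from one population, and we work with population values of linear regression coefficients.

The instrumental-variable conditions are that $Z$ is independent of the confounder $U$ and that $\E(Y\mid A,U,Z)=h(A,U)$, where $h(a,u)=\E\{Y(a)\mid U=u\}$ is absolutely continuous in $a$. Write $h'(a,u)$ for its slope and $h'(a)=\E\{h'(a,U)\}$ for the population slope, and assume $\E|h'(A)|<\infty$. The \emph{average slope} is $\psi=\E\{h'(A)\}$. The weight of variant $j$ is
\[
g_j(a)=\cov\{Z_j,\ind(A>a)\},
\]
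and $g_j(a,u)$ is the same covariance given $U=u$. NUCEM states that $\int\cov_U\{h'(a,U),g_j(a,U)\}\dd a=0$. Until Section~\ref{sec:nucem}, \emph{valid} means that the instrumental-variable conditions and NUCEM hold, and variants are valid unless we say otherwise. By Result~1 of~\cite{TT}, the summary statistics of a valid variant are
\begin{equation}\label{eq:xy}
x_j=\cov(Z_j,A)=\int g_j(a)\dd a,\qquad y_j=\cov(Z_j,Y)=\int h'(a)g_j(a)\dd a .
\end{equation}
Alleles are oriented so that $x_j>0$.

\begin{condition}[Normal scale]\label{c:normal}
$A$ has the standard normal distribution, with density $\varphi$ and distribution function $\Phi$.
\end{condition}

\begin{condition}[Proper weights]\label{c:proper}
$g_j(a)\ge0$ for all $j$ and $a$.
\end{condition}

\noindent Condition~\ref{c:normal} is assumed throughout. It concerns only the marginal distribution of exposure, and says nothing about how the variants act. Condition~\ref{c:proper} is assumed where stated. It holds if the exposure distributions at different genotypes do not cross~\cite{TT}. In particular it holds if there are \emph{no defiers}, meaning that each person's exposure is nondecreasing in every instrument.

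With $\|\cdot\|$ the Euclidean norm, the variance explained is $R^2=\|x\|^2$. The ratios are $\theta_j=y_j/x_j$ and the precision weights are $\lambda_j=x_j^2/R^2$. Put $\IVW=\sum_j\lambda_j\theta_j$ and $\tau^2=\sum_j\lambda_j(\theta_j-\IVW)^2$, so that for every $t$
\begin{equation}\label{eq:pyth}
\|y-tx\|=R\{(\IVW-t)^2+\tau^2\}^{1/2}.
\end{equation}
A unit vector $e$ defines a score $e^\top Z$ with strength $R_e=e^\top x$ and ratio $\theta_e=e^\top y/e^\top x$. Finally, let $\bar\Phi=1-\Phi$ and $I(q)=\varphi\{\Phi^{-1}(q)\}$. The function $I$ is concave, symmetric about $1/2$, and asymptotic to $q\{2\log(1/q)\}^{1/2}$ as $q\to0$.

\section{Whom the pooled estimand represents}

\subsection{An envelope for the weights}

All the variants compete to predict the same event $\{A>a\}$. This limits their weights jointly, by an amount that does not depend on how many there are. Write $g=(g_1,\dots,g_L)$.

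\begin{result}\label{r:env}
(i) For normal instruments, $\|g(a)\|\le\varphi(a)$ for every $a$.

(ii) For allele counts with frequencies $p_j$, $\sum_j g_j(a)^2/c(p_j)^2\le\varphi(a)^2$, where
\[
c(p)=\{2p(1-p)\}^{1/2}\max\Big\{\frac{p}{I(p^2)},\ \frac{1-p}{I((1-p)^2)}\Big\}.
\]

(iii) For any instruments and any unit vector $e$, $\int\{e^\top g(a)-\varphi(a)\}_+\dd a\le\sqrt\pi\,W_e$, where $W_e$ is the quadratic Wasserstein distance between $e^\top Z$ and a standard normal variable.
\end{result}

\noindent The constant $c(p)$ is $1.11$, $1.20$ and $1.59$ at $p=0.5$, $0.3$ and $0.1$.

From here on we state results for normal instruments. The inequalities carry over to allele counts in two ways. By (ii), they hold exactly, for any $L$, once $x$ and $y$ are divided by $\max_jc(p_j)$. This reduces $R$ and leaves every ratio unchanged. By (iii), the bounds on bounded slopes hold without that division, up to an error proportional to $W_e$ for the score used. If frequencies stay away from 0 and 1, then $W_e\to0$ as $\max_j|e_j|\to0$. Appendix~A also treats exposures that are not normal.

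\subsection{The square-root rule}

\begin{result}\label{r:share}
Under Condition~\ref{c:proper}, for every unit vector $e\ge0$ there is a selection indicator $D$, generated from $A$ by a rule that does not depend on the dose-response curve, such that
\[
\pr(D=1)=R_e,\qquad \theta_e=\E\{h'(A)\mid D=1\}.
\]
The share $R_e$ is largest for inverse-variance weighting, where it equals $R$.

No larger share can be guaranteed. For every $x>0$ with $R<1$ and every $q>R$, there is a model with valid instruments, no defiers and first-stage coefficients $x$, in which $\IVW$ exceeds the average slope of every subpopulation of share at least $q$.
\end{result}

\noindent The rule is to select a person with exposure $a$ with probability $e^\top g(a)/\varphi(a)$, which Result~\ref{r:env} shows to be at most one. The quantity averaged is the population slope at the selected people's doses. It is their own slope when the confounder does not modify the effect.

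\paragraph{Implication for practice.} Each of $L$ equally strong variants is guaranteed to represent a share $R/\sqrt L$. Pooling raises the guarantee to $R$. The subpopulation remains unknown and changes with the instrument set, as~\cite{TT} emphasizes, but its size can be read from the exposure study.

\section{What summary statistics identify}

\subsection{The identified set}

Fix a reference slope $t$ and let $d=y-tx$. Write $d_+$ and $d_-$ for its coordinatewise positive and negative parts, so that $d=d_+-d_-$. We ask how far, on average, the slope must lie above $t$ and below $t$. For $t=0$ these are the harmful and protective parts of the average slope.

\begin{result}\label{r:set}
(i) Under Condition~\ref{c:proper},
\begin{equation}\label{eq:main}
\E\{h'(A)-t\}_+\ge\|d_+\|,\qquad \E\{h'(A)-t\}_-\ge\|d_-\| .
\end{equation}
Without that condition, $\E|h'(A)-t|\ge\|d\|$.

(ii) Conversely, let $x>0$ with $R<1$, and let $y$ be arbitrary. Take any $P>\|d_+\|$ and $M>\|d_-\|$, with $M=0$ also allowed if $d_-=0$. There is a model with valid instruments, no defiers, a smooth curve of bounded slope and summary statistics exactly $(x,y)$, in which
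\[
\E\{h'(A)-t\}_+=P,\qquad \E\{h'(A)-t\}_-=M .
\]
If improper weights are allowed, $M=0$ and any $P>\|d\|$ can be attained.

(iii) The construction with no defiers in (ii) is also possible with allele counts of small effect. Fix $\rho<1$, $\delta>0$, $B$, $P>0$ and $M\ge0$. Suppose that $R\le\rho$, $\|d_+\|\le\rho P$, $\|d_-\|\le\rho M$, and that $|\theta_j-t|\le B$ and $p_j\in[\delta,1-\delta]$ for all $j$. Then it suffices that $\max_jx_j$ be below a threshold depending only on the fixed constants. These constants also determine a bound on $|h'-t|$.
\end{result}

\noindent Up to its boundary, the identified set is therefore the quadrant~\eqref{eq:main}. It is the same whether one assumes proper weights, non-crossing or no defiers. Part (iii) and Result~\ref{r:env}(iii) show that for bounded slopes it is also the answer for allele counts in the polygenic limit.

Part (ii) strengthens the nonlinear half of Proposition~1 of~\cite{TT}. Any summary statistics can still be explained by nonlinearity when the exposure must be normal and $R$ is arbitrarily close to one. Part (i) gives the exact price of that explanation. Sharpness here refers to each $t$ separately and, as in that proposition, leaves the outcome variance free.

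\subsection{Bounds on the average slope}

If the dose-response curve is nondecreasing, Result~\ref{r:set} with $t=0$ gives
\[
\psi\ge\|y\|=R\,(\IVW^2+\tau^2)^{1/2},
\]
and every larger value is possible. The average slope is thus at least the standard deviation of the part of the outcome that the variants predict linearly. The extreme cases concentrate a steep slope at rare doses, so it is natural to restrict the slope or the curvature.

\begin{result}\label{r:range}
If $b_0\le h'(a)\le b_1$ for all $a$, then, whatever the signs of the weights,
\begin{equation}\label{eq:range}
b_0+R\{(\IVW-b_0)^2+\tau^2\}^{1/2}\ \le\ \psi\ \le\ b_1-R\{(b_1-\IVW)^2+\tau^2\}^{1/2}.
\end{equation}
If $R\le1/4$ and every ratio lies in the middle third of $[b_0,b_1]$, each endpoint is attained with proper weights and a curve made of two straight pieces.
\end{result}

\noindent When the ratios agree and lie in $[b_0,b_1]$, the interval has width $(1-R)(b_1-b_0)$. This is the width in~\cite{PS} for an estimand with known share $R$. When they disagree, \emph{both} endpoints move inward. Variants that disagree must be looking at different doses, and so together they reveal more of the curve.

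\begin{result}\label{r:curv}
Under Condition~\ref{c:proper}, if $h'$ has Lipschitz constant $K$, then for every unit vector $e\ge0$
\begin{equation}\label{eq:curv}
|\theta_e-\psi|\le K\,I(R_e)/R_e .
\end{equation}
If also $R^2\le1/2$, then with $q=R/\sqrt2$,
\begin{equation}\label{eq:budget}
\{(\IVW-\psi)^2+\tau^2\}^{1/2}\le K\,I(q)/q .
\end{equation}
The multiplier in~\eqref{eq:curv} is asymptotically exact as $R_e\to0$.
\end{result}

\noindent For $R^2=1\%$, $4\%$, $9\%$ and $25\%$, the multiplier $I(R)/R$ is $1.75$, $1.40$, $1.16$ and $0.80$. Inequality~\eqref{eq:budget} shows that bias and heterogeneity draw on one budget. Curvature spent on making the variants disagree is not available to bias their pooled estimand.

\section{Consequences for pooled estimators and diagnostics}\label{sec:pipe}

\emph{Inverse-variance weighting}~\cite{Burgess} is usually justified by efficiency in a linear model. Result~\ref{r:share} gives it a justification without linearity: among nonnegative combinations of the variants, it has the largest guaranteed share.

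\emph{Cochran's $Q$} has noncentrality $\nu=n_YR^2\tau^2/\var(Y)$, in the usual approximation that treats $x$ as known and uses an outcome sample of size $n_Y$. Measure nonlinearity by $\Delta=\inf_t\E|h'(A)-t|$, which vanishes exactly when the curve is a line. By Result~\ref{r:set} and~\eqref{eq:pyth},
\[
\Delta\ \ge\ R\tau=\{\nu\var(Y)/n_Y\}^{1/2},
\]
and no larger bound follows from $(x,y)$. With proper weights the sharp bound is $\min_t(\|d_+\|+\|d_-\|)$, which lies between $R\tau$ and $\sqrt2R\tau$. So $Q$ cannot say whether the variants are valid, but it says how nonlinear the curve must be if they are. Likewise, \eqref{eq:budget} gives a curvature below which nonlinearity cannot be the whole explanation.

The \emph{weighted median}~\cite{Median} keeps a guarantee when nonlinearity and pleiotropy occur together. Suppose valid variants with proper weights carry at least $1/2+\alpha$ of the precision weight, where $\alpha>0$, and the remaining ratios are arbitrary. Then the weighted median equals the average slope in some subpopulation of share at least $R\sqrt\alpha$ (Appendix~B). The share is at least $R/\sqrt2$ when all variants are valid and proper.

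\emph{MR-Egger}~\cite{Egger} combines the variants with coefficients of both signs, so Result~\ref{r:share} does not cover it.

\paragraph{Illustration.} Take 200 equally strong instruments with $R^2=6.25\%$ and $\IVW=0.3$. Each is guaranteed a share of $1.8\%$, and the pooled estimand $25\%$. For allele counts of frequency $0.3$, Result~\ref{r:env}(ii) guarantees more than $20\%$ with no approximation. Table~\ref{tab} compares identical ratios with ratios split between $0.2$ and $0.4$. The split gives $\nu=187.5$ when $n_Y=300{,}000$ and $\var(Y)=1$. Under the curvature bound, this heterogeneity shortens the interval by more than half.

\begin{table}[!htbp]\centering\small
\caption{Bounds for valid normal instruments with proper weights, $R=0.25$ and $\IVW=0.3$. The third row applies \eqref{eq:curv} to all variants (left) and to each half (right). The first, second and fourth rows are sharp.}\label{tab}
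\begin{tabular}{lcc}
\toprule
 & All ratios $0.3$ & Half $0.2$, half $0.4$\\
\midrule
$\psi$, if $h'\ge0$ & $\ge0.075$ & $\ge0.079$\\
$\psi$, if $0\le h'\le0.6$ & $[0.075,\,0.525]$ & $[0.079,\,0.521]$\\
$\psi$, if $|h''|\le0.1$ & $[0.173,\,0.427]$ & $[0.253,\,0.347]$\\
Nonlinearity $\Delta$ & $\ge0$ & $\ge0.035$\\
Curvature $\sup|h''|$ & $\ge0$ & $\ge0.068$\\
\bottomrule
\end{tabular}
\end{table}

\section{What NUCEM contributes}\label{sec:nucem}

The envelope also holds within confounder strata. This allows NUCEM to be replaced by a condition on the first stage, or dropped at a cost. Let $F(a\mid u)$ and $f(a\mid u)$ be the distribution function and density of exposure given $U=u$.

\begin{result}\label{r:nonucem}
Assume the instrumental-variable conditions but not NUCEM.

(i) Suppose $g_j(a,u)\ge0$ and $I\{F(a\mid u)\}\le\sigma f(a\mid u)$ for all $j$, $a$ and $u$. Then $\IVW=\E\{h'(A,U)\mid D=1\}$ for a subpopulation of share $R/\sigma$.

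(ii) If only $b_0\le h'(a,u)\le b_1$ is assumed, then
\[
b_0+\frac{\|y-b_0x\|^2}{2(b_1-b_0)}\ \le\ \psi\ \le\ b_1-\frac{\|b_1x-y\|^2}{2(b_1-b_0)}.
\]
The squares cannot be replaced by lower powers. There are models with no defiers, slopes in $[0,1]$, $\IVW=1$ and arbitrarily small $R$, in which $\psi\le8\pi R^2\log(1/R)$.
\end{result}

\noindent The density condition in (i) holds if exposure is normal within strata with standard deviation at most $\sigma$. The conclusion then concerns each person's own slope. In the example of (ii), NUCEM would give $\psi\ge R$. Its contribution is therefore the square root.

\section{Discussion}

Nonlinearity deprives two-sample Mendelian randomization of a common estimand, but the pooled estimand still describes a part of the population whose size is known. That part is much larger than the small variance explained might suggest. The bounds on the average slope are often wide, and their sharpness supports the call in~\cite{TT} for individual-level exposure data.

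We suggest three additions to reports based on summary data. The first is to give $R$ beside the pooled estimate. The second is to express $Q$ as the nonlinearity or curvature needed to explain it, and to judge whether that amount is credible. The third is to accompany any claim about the whole population with \eqref{eq:range} or \eqref{eq:curv} for stated slope or curvature limits.

Some questions remain. We have not shown that \eqref{eq:range} is sharp outside the region in Result~\ref{r:range}, and the first stage that attains it has defiers, so excluding them may narrow it. The curvature bounds are not claimed to be exact at fixed $R$. Finally, sampling error inflates norms such as $\|d_+\|$, so estimated coefficients should not be substituted into the bounds without a correction.

\appendix
\section*{Appendix}

Throughout, $N$ is a standard normal variable. We write $S\preceq N$ for the convex order: $\E\phi(S)\le\E\phi(N)$ for every convex $\phi$. This order is preserved by scaling and by sums of independent terms. For variables with equal means it is equivalent to the ordering of the integrals $\int_{1-q}^1F^{-1}(s)\dd s$ for all $q$~\cite[Section 3.A]{SS}.

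\section{The envelope: proof of Result~\ref{r:env}}

Let $S\preceq N$, let $C$ be an event of probability $q$, and choose $t$ with $\bar\Phi(t)=q$. Then
\begin{equation}\label{eq:basic}
\cov(S,\ind_C)=\E\{(S-t)\ind_C\}+tq\le\E(N-t)_++tq=I(q).
\end{equation}

\paragraph{Part (i).} Apply \eqref{eq:basic} to $S=e^\top Z$ and $C=\{A>a\}$, and maximize over unit vectors $e$.

\paragraph{Part (ii).} For a standardized allele count, $q\mapsto\int_{1-q}^1F^{-1}$ is piecewise linear and vanishes at 0 and 1. Its knots are $p^2$ and $1-(1-p)^2$, where it equals $p\{2p(1-p)\}^{1/2}$ and $(1-p)\{2p(1-p)\}^{1/2}$. It is at most $c(p)I(q)$ at the knots, and hence everywhere because $I$ is concave. Thus $Z_j/c(p_j)\preceq N$, and $\sum_je_jZ_j/c(p_j)\preceq N$ for every unit vector $e$. Conclude as in (i).

\paragraph{Part (iii).} On an enlarged probability space choose $N$ with $\E(e^\top Z-N)^2=W_e^2$. By \eqref{eq:basic} and Cauchy--Schwarz,
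\[
e^\top g(a)\le\varphi(a)+W_e\{\Phi(a)\bar\Phi(a)\}^{1/2}.
\]
A square contains its inscribed disc, so $\pr(|N|\le|a|)^2\ge1-e^{-a^2/2}$. Equivalently, $4\Phi(a)\bar\Phi(a)\le e^{-a^2/2}$. The excess therefore integrates to at most $\sqrt\pi W_e$. The convergence $W_e\to0$ noted in the text follows from Lindeberg's theorem and equality of second moments.

\paragraph{Other exposure distributions.} If $A$ has unit variance and continuous distribution function $F$, the envelope is $I\{F(a)\}$. Its integral is $\kappa_F=\cov[A,\Phi^{-1}\{F(A)\}]\le1$. The representation in Result~\ref{r:share} and the inequalities in Results~\ref{r:set}(i) and~\ref{r:range} then hold for the reference dose distribution with density $I(F)/\kappa_F$, with $x$ and $y$ divided by $\kappa_F$.

\section{Subpopulations and lower bounds}

\paragraph{Result~\ref{r:share}.} For a unit vector $e\ge0$, the function $s=e^\top g/\varphi$ takes values in $[0,1]$. Select each person with probability $s(A)$. By \eqref{eq:xy}, $\pr(D=1)=e^\top x$ and $\E\{Dh'(A)\}=e^\top y$. By Cauchy--Schwarz, $e^\top x\le R$, with equality at $e=x/R$, where $\theta_e=\IVW$.

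For sharpness, apply Result~\ref{r:set}(ii), proved in Appendix~C, with $y=x$, $t=0$, $M=0$ and $R<P<q$. Then $\IVW=1$ and $h'\ge0$. Any subpopulation of share at least $q$ has average slope at most $P/q<1$.

\paragraph{Result~\ref{r:set}(i).} If $d_+\ne0$, take $e=d_+/\|d_+\|$. Since $0\le e^\top g\le\varphi$,
\[
\|d_+\|=e^\top d=\int\{h'(a)-t\}\,e^\top g(a)\dd a\le\E\{h'(A)-t\}_+ .
\]
The argument for $d_-$ is symmetric. For weights of arbitrary sign, take $e=d/\|d\|$ and use $|e^\top g|\le\varphi$.

\paragraph{The weighted median.} Let $m$ be a weighted median of the ratios. The valid, proper variants with $\theta_j\ge m$ carry precision weight at least $\alpha$. Their inverse-variance weighted score has strength at least $R\sqrt\alpha$ and ratio at least $m$. Result~\ref{r:share}, applied to these variants, gives a selection probability $s_1$ with share at least $R\sqrt\alpha$ and average slope at least $m$. The variants with $\theta_j\le m$ similarly give $s_0$ with average slope at most $m$. Every convex combination of $s_0$ and $s_1$ has share at least $R\sqrt\alpha$, and by continuity one has average slope $m$.

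\section{Sharpness: proof of Result~\ref{r:set}(ii) and (iii)}

We first show that covariances with the instruments can be matched exactly. This is a smoothed form of recovering a threshold function from its Chow parameters~\cite{ODonnell}.

\begin{lemma}\label{l:match}
Let $k$ be bounded and nondecreasing on $(0,1)$, with $\kappa=\int_0^1k(s)\Phi^{-1}(s)\dd s>0$. Let $\|v\|\le\rho\kappa$ with $\rho<1$. Suppose the instruments are normal, or are allele counts with frequencies in $[\delta,1-\delta]$ and $\max_j|v_j|$ is below a threshold depending only on $(k,\rho,\delta)$. Then there is a uniform variable $T$, a function of $Z$ and independent noise, such that $\cov\{Z,k(T)\}=v$. It is nondecreasing in each $Z_j$ with $v_j\ge0$.
\end{lemma}

\begin{proof}
For $\|w\|\le(1+\rho)/2$, put $\sigma=(1-\|w\|^2)^{1/2}$, $V=w^\top Z+\sigma\xi$ and $T=F_V(V)$, where $\xi$ is an independent standard normal variable. For normal instruments $\E(Z\mid V)=wV$, so $w=v/\kappa$ suffices.

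For allele counts, let $\Psi(s)=\E k\{F_V(s+\sigma\xi)\}$ and $\beta=\E\Psi'(w^\top Z)$. Differentiating the normal kernel shows that $|\Psi''|$ is bounded in terms of $k$ and $\rho$. Taylor expansion in $w_jZ_j$, using independence and the bound on $|Z_j|$, gives
\[
\cov\{Z_j,k(T)\}=w_j\{\beta+O(|w_j|)\}.
\]
Differentiating the kernel once also gives $\cov\{\xi,k(T)\}=\sigma\beta$. Hence
\[
\int_0^1k(s)F_V^{-1}(s)\dd s=\cov\{V,k(T)\}=\beta+O(\max_j|w_j|).
\]
As $\max_j|w_j|\to0$, $V$ tends to $N$ in Wasserstein distance, uniformly in $L$ and the frequencies. The left side therefore tends to $\kappa$. Thus, for $w_j\ne0$, $\cov\{Z_j,k(T)\}=w_j\kappa_j(w)$, where $\kappa_j(w)\to\kappa$ uniformly in $j$. Each $\kappa_j$ is continuous by dominated convergence, since $T$ is continuous in $w$ and $k$ is continuous almost everywhere.

Set $w_j=0$ if $v_j=0$. For the other indices set $w_j=v_jz_j$, with $|\kappa z_j-1|\le(1-\rho)/2$; this keeps $\|w\|\le(1+\rho)/2$. If $\max_j|v_j|$ is small enough, the continuous map $z\mapsto(1/\kappa_j(w))_j$ sends this box into itself. Brouwer's theorem gives a fixed point, at which $w_j\kappa_j(w)=v_j$.
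\end{proof}

The model uses three mutually exclusive exposure routes, a device taken from~\cite{TT}. We work with the constants of part (iii); in part (ii), suitable $\rho$ and $B$ always exist. Put $\rho_1=(1+\rho)/2$. Terms divided by $M$ are read as zero when $M=0$.

\paragraph{Choice of constants.} Let $k_0(s)=\Phi^{-1}\{\omega+(1-2\omega)s\}$, and let $\kappa_0$ be its constant in Lemma~\ref{l:match}. Since $\kappa_0\to1$ as $\omega\to0$, we can fix $\omega\in(0,1/2)$ with $(1-2\omega)\kappa_0\ge\rho_1$.

For $q\in(0,1)$, define $a_1<a_0$ by $\bar\Phi(a_1)=\omega$ and $\bar\Phi(a_0)=\omega q$. Let $F_0$ and $F_1$ be the normal distribution functions truncated to $(a_1,a_0)$ and $(a_0,\infty)$. The function $\Lambda=F_0-F_1$ is continuous and nonnegative, with $\Lambda(a_0)=1$. Its integral is the difference of the two truncated means, which is at most $I(\omega q)/(\omega q)$.

Let $\chi\ge0$ be smooth, with compact support in $(a_1,\infty)$ and $\int\chi\varphi=1$. Put
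\[
\Gamma=\int\chi\Lambda,\qquad \eta=\Gamma^{-1}\int\Lambda .
\]
As the support of $\chi$ shrinks to $a_0$, $\Gamma\to1/I(\omega q)$. As $q\to0$, $\omega I(q)/I(\omega q)\to1$ and $I(\omega q)^2/(\omega q)\to0$. We can therefore choose $q$, and then $\chi$, so that
\[
\omega I(q)\Gamma\ge\rho_1,\qquad \eta B\le P,\qquad \eta B\le M\ \text{ if }M>0 .
\]

\paragraph{The first stage.} Define
\[
v_+=\frac{d_+}{P\omega\Gamma},\qquad v_-=\frac{d_-}{M\omega\Gamma},\qquad x'=x-\eta\Big(\frac{d_+}{P}+\frac{d_-}{M}\Big).
\]
Then $\|v_\pm\|\le(\rho/\rho_1)I(q)$. Since $|d_j|\le Bx_j$ and $d_\pm$ have disjoint supports, $0\le x'\le x$. Hence $\|x'\|/(1-2\omega)\le(\rho/\rho_1)\kappa_0$. Every coordinate of these vectors is at most a fixed multiple of $\max_jx_j$.

Apply Lemma~\ref{l:match} to $\ind(s>1-q)$ and $\ind(s>q)$, both of which have $\kappa=I(q)$, and to $k_0$. We obtain indicators $J_+$ and $J_-$ with means $q$ and $1-q$, and a uniform variable $T$. All three are nondecreasing in $Z$, and
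\[
\cov(Z,J_\pm)=v_\pm,\qquad \cov\{Z,k_0(T)\}=x'/(1-2\omega).
\]
Choose a route independently of everything else. With probability $\omega$, draw $A$ from $F_{J_+}$. With probability $\omega$, draw $-A$ from $F_{1-J_-}$. Otherwise set $A=k_0(T)$. The routes give the normal distribution truncated to $(a_1,\infty)$, $(-\infty,-a_1)$ and $(-a_1,a_1)$, so $A$ is standard normal. Making the draws by quantile transformation of independent noise, there are no defiers.

The weight is $g(a)=\omega v_+\Lambda(a)$ for $a>a_1$ and $g(a)=\omega v_-\Lambda(-a)$ for $a<-a_1$. Its integral over $(-a_1,a_1)$ is $x'$. Therefore
\[
\int g=x'+\omega(v_++v_-)\int\Lambda=x .
\]

\paragraph{The curve.} Let $h'(a)=t+P\chi(a)-M\chi(-a)$. Let $U$ collect the route and all the noise variables, and let $Y(a)$ be $h(a)$ plus any integrable function of $U$. The instrumental-variable conditions hold, and so does NUCEM, because $U$ does not modify the effect. Finally,
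\[
\int h'g=tx+P\omega\Gamma v_+-M\omega\Gamma v_-=tx+d_+-d_-=y .
\]
The two bumps have disjoint supports, so $\E\{h'(A)-t\}_+=P$ and $\E\{h'(A)-t\}_-=M$.

\paragraph{Improper weights.} Replace $d_+$ by $d$ and take $v_-=0$ and $M=0$, choosing $\rho$ so that $\|d\|\le\rho P$. Now $\|x'\|\le\rho+\eta$, which is below $\rho_1$ for small $\eta$. Lemma~\ref{l:match} allows vectors of either sign, and the calculation is unchanged.

\section{Bounded slopes: proof of Result~\ref{r:range}}

The bounds follow from $\E|h'(A)-t|\ge\|y-tx\|$ at $t=b_0$ and $t=b_1$, together with~\eqref{eq:pyth}. For attainment, an affine change of slope reduces the problem to $[b_0,b_1]=[0,1]$ and $\theta_j\in[1/3,2/3]$. The substitution $(h',y)\mapsto(1-h',x-y)$ exchanges the endpoints, so we treat the lower one.

Put $q=\|y\|\le1/6$, $e=y/q$ and $S=e^\top Z$. Now define $a_1<a_0$ by $\bar\Phi(a_1)=2q$ and $\bar\Phi(a_0)=q$. Take $h'(a)=\ind(a>a_0)$ and $Y=h(A)$, so that $\psi=\|y\|$. We assign exposures in three ranges, each receiving its normal probability and its truncated normal distribution.

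\paragraph{Above $a_0$.} If $S>a_0$, set $A=S$. Then $g(a)=\varphi(a)e$ for $a>a_0$, and $\int h'g=qe=y$.

\paragraph{Between $a_1$ and $a_0$.} If $S<-a_0$, draw $A$ independently from the normal distribution truncated to $(a_1,a_0)$. At the dose with $\bar\Phi(a)=q+s$, the weight is $I(q)(1-s/q)e\ge0$. Its integral over this range is $ry$, where
\[
r=\int_0^1(1-v)\frac{I(q)}{I(q+qv)}\dd v .
\]
Monotonicity of $I$ on $(0,1/2)$ and concavity give $I(q)\le I(q+qv)\le(1+v)I(q)$. Hence $2\log2-1\le r\le1/2$. The part of $x$ still to be supplied is $x'=x-(1+r)y$. It satisfies
\[
0\le x'\le(1-\tfrac23\log2)\,x,\qquad\text{so}\quad\|x'\|<0.135 .
\]

\paragraph{Below $a_1$.} The remaining event $C=\{|S|\le a_0\}$ has probability $m=1-2q\ge2/3$. Let $\zeta(Z)\in[-1,1]$ be an odd function. On $C$, draw $A$ from the upper half of the normal distribution truncated to $(-\infty,a_1)$ with probability $(1+\zeta)/2$, and otherwise from the lower half. By symmetry the two halves are equally likely. If their distribution functions are $F_{\rm up}$ and $F_{\rm low}$, then for $a<a_1$
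\[
g(a)=\tfrac12\E(Z\zeta\ind_C)\{F_{\rm low}(a)-F_{\rm up}(a)\}.
\]
This integrates to $\mu\,\E(Z\zeta\ind_C)$, where
\[
\mu=\frac{2I(m/2)-I(m)}{m}=\int_0^1\min(v,1-v)\frac{m}{I(mv)}\dd v .
\]
The last expression increases with $m$, because $I(s)/s$ decreases. So $\mu\ge\tfrac32I(1/3)>0.545$.

As $\zeta$ varies, the vectors $\E(Z\zeta\ind_C)$ form a compact convex set. Its support function at a unit vector $w$ is
\[
\E(|w^\top Z|\ind_C)\ \ge\ \E\{|N|\ind(|N|\le a_0)\}=2\{\varphi(0)-I(q)\}>0.298 .
\]
The first inequality holds because $\{|w^\top Z|\le a_0\}$ minimizes the expectation among events of probability $m$. The set therefore contains the ball of radius $0.298$. Since $\|x'\|/\mu<0.25$, some $\zeta$ has $\E(Z\zeta\ind_C)=x'/\mu$. Then $g\ge0$ everywhere and $\int g=x$.

\section{Bounded curvature: proof of Result~\ref{r:curv}}

We use the standard comparison $h'(A)-\psi\preceq KN$. To verify it, write $A=B_1$ for a Brownian motion $B$. The Clark--Ocone formula gives $h'(A)-\psi=\int_0^1H_s\dd B_s$ with $H_s=\E\{h''(B_1)\mid B_s\}$, so $|H_s|\le K$. Add $\int_0^1(K^2-H_s^2)^{1/2}\dd B_s'$ for an independent Brownian motion $B'$. The added term has mean zero given $B$, and the sum is $N(0,K^2)$ by L\'evy's characterization. Jensen's inequality gives the comparison. In particular, if $\bar\Phi(a)=q$,
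\begin{equation}\label{eq:tail}
\E\{h'(A)-\psi-Ka\}_+\le K\{I(q)-aq\},
\end{equation}
and the same bound holds for $\E\{h'(A)-\psi+Ka\}_-$.

Take $q=R_e$; if $R_e=1$, Result~\ref{r:share} already gives $\theta_e=\psi$. By that result, $R_e(\theta_e-\psi-Ka)$ is at most the left side of \eqref{eq:tail}. Hence $\theta_e-\psi\le KI(R_e)/R_e$. The other direction is symmetric, which proves \eqref{eq:curv}.

Next take $q=R/\sqrt2\le1/2$, so that $a\ge0$. Coordinatewise,
\[
|y-\psi x|\le Kax+\{y-(\psi+Ka)x\}_++\{y-(\psi-Ka)x\}_- .
\]
The last two vectors have disjoint supports. By \eqref{eq:main} and \eqref{eq:tail}, each has norm at most $K\{I(q)-aq\}$. Therefore
\[
\|y-\psi x\|\le KaR+\sqrt2K\{I(q)-aq\}=\sqrt2KI(q),
\]
which is \eqref{eq:budget}.

For asymptotic exactness, use the first stage of Appendix~D with $L=1$, $\zeta=0$ and $q\to0$. It has $R=(1+r)q$ and a proper weight that vanishes below $a_1=\Phi^{-1}(1-2q)$. For $h'(a)=Ka$ we get $\IVW-\psi\ge Ka_1$, and $a_1\sim\{2\log(1/R)\}^{1/2}\sim I(R)/R$.

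\section{Without NUCEM: proof of Result~\ref{r:nonucem}}

Under the instrumental-variable conditions alone, $x=\E\int g(a,U)\dd a$ and $y=\E\int h'(a,U)g(a,U)\dd a$~\cite[Appendix A]{TT}. Since $Z$ is independent of $U$, \eqref{eq:basic} applies conditionally and gives $\|g(a,u)\|\le I\{F(a\mid u)\}$.

\paragraph{Part (i).} Select with probability $x^\top g(A,U)/\{R\sigma f(A\mid U)\}$, which lies in $[0,1]$. Then $\pr(D=1)=R/\sigma$ and $\E\{Dh'(A,U)\}=x^\top y/(R\sigma)$. Their ratio is $\IVW$.

\paragraph{Part (ii).} As in Appendix~D, it suffices to prove the lower bound for slopes in $[0,1]$. Define $s$ by
\[
s(a)\varphi(a)=\E\big[h'(a,U)\,I\{F(a\mid U)\}\big].
\]
The conditional envelope gives $\E s(A)\ge\|y\|$. Concavity of $I$ gives $s\le1$. The bound $I\le\varphi(0)$ gives
\[
h'(a)\ge s(a)e^{-a^2/2}\ge s(a)\,2\bar\Phi(|a|).
\]
The variable $2\bar\Phi(|A|)$ is uniform. Among functions $s\in[0,1]$ with a given mean, the expectation of the right side is least when $s$ selects the smallest values of that variable. Hence $\psi\ge\{\E s(A)\}^2/2\ge\|y\|^2/2$.

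\paragraph{The example.} Let $L=1$, let $U$ be Bernoulli with mean $q\le1/2$, and let $\bar\Phi(a_0)=q$. If $U=1$, define $A$ by $\bar\Phi(A)=q\bar\Phi(Z)$. If $U=0$, draw $A$ independently from the normal distribution truncated to $(-\infty,a_0)$. Put $h(a,u)=u(a-a_0)_+$. Then $A$ is standard normal, there are no defiers, $\psi=q^2$, and
\[
x=y=R=\int_{a_0}^\infty qI\{\bar\Phi(a)/q\}\dd a=q^2\int_0^1\frac{I(v)}{I(qv)}\dd v\ \ge\ \frac{q^2}{2\sqrt\pi\,I(q)} .
\]
Jensen's inequality applied to the normal moment generating function gives $I(q)\le q\{2\log(1/q)\}^{1/2}$. Also $R\le\int_{a_0}^\infty\varphi=q$ by Result~\ref{r:env}. Therefore $\psi=q^2\le8\pi R^2\log(1/q)\le8\pi R^2\log(1/R)$.

\end{document}
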